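\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Aa}{{\mathcal A}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Ss}{{\mathcal S}}
\newcommand{\pb}{{\mathbf p}}
\newcommand{\T}{{\mathbf T}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

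\title[Prescribed score distributions]{Lauritzen's problem to all orders: statistical models with prescribed nondegenerate score distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distribution of the score of a statistical model determines the Fisher metric, the Amari--Chentsov tensor and all higher canonical tensors. We prove that every continuous field of centered distributions on the cotangent spaces of a finite dimensional manifold, none of them concentrated on a hyperplane, is the field of score distributions of an identifiable $C^1$ statistical model. A version with continuous directional derivatives holds on Hilbert manifolds. We also find the critical regularity of this problem, measured in total variation. On a compact manifold, such a field is realized in class $C^{1,\alpha}$ for every $\alpha<1/2$ if it has a bounded Lipschitz representation. In every dimension $n\ge2$ there are real analytic fields of this kind with no realization in class $C^{1,\alpha}$, $\alpha>1/2$, even locally.
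\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Many results of parametric statistics use a model $(M,\Om,\pb)$ only through its logarithmic derivative, or score. At a parameter value $x$ the score is a random covector, and its distribution $\nu_x$ is a centered probability measure on $T_x^*M$. The covariance of $\nu_x$ is the Fisher metric, which gives the Cram\'er--Rao bound. The third moment is the Amari--Chentsov tensor, and the higher moments are the canonical tensors of \cite{AJLS2018}. Jost, L\^e and Schwachh\"ofer \cite{JLS2017} work with models that are merely $C^1$-maps into the space of measures and need not have differentiable densities. They show that $k$-integrability of such a model can be read off from the $\nu_x$, and they prove the Cram\'er--Rao inequality for regular estimators on $2$-integrable models.

Which fields $x\mapsto\nu_x$ come from a statistical model? For the second and third moments this is Lauritzen's problem \cite{Lauritzen1987}. L\^e \cite{Le2005} solved it by showing that a Riemannian metric and a symmetric $3$-tensor can be prescribed at will. Prescribing the whole distribution means prescribing infinitely many tensors, and one expects integrability conditions. Suppose for instance that $M$ is a connected surface and that each $\nu_x$ sits on the vertices of a triangle. If the densities are positive and continuously differentiable in $x$, the vertex taken by the score is locally independent of $x$. Locally it is then a sufficient statistic with three values, so the Fisher metric must have constant curvature $1/4$.

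We show that for nondegenerate fields all such conditions disappear in the class of models used in \cite{JLS2017}, and we determine the regularity at which they return.

\begin{itemize}
\item On a finite dimensional manifold, every continuous field of centered distributions that are not concentrated on hyperplanes is realized exactly by an identifiable model (Theorem \ref{thm:main} and Lemma \ref{lem:formal}). The theorem also covers Hilbert manifolds. There the field has to be given by a norm continuous $L^1$-valued $1$-form that is bounded below, and the model has continuous directional derivatives.
\item If in addition $M$ is compact and the field is Lipschitz in the sense of Definition \ref{def:lip}, the model can be taken of class $C^{1,\alpha}$ for any $\alpha<1/2$ (Theorem \ref{thm:holder}). Identifiability is not claimed for this model.
\item In class $C^{1,\alpha}$ with $\alpha>1/2$, a field with finitely many distinct $C^1$ atoms can be realized only if every atom is a closed $1$-form (Theorem \ref{thm:rigid}). Hence $1/2$ is the critical exponent in every dimension $n\geq 2$.
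\end{itemize}

The first result solves Lauritzen's problem for all canonical tensors at once, when the metric is positive definite and a growth condition makes the moment problem determinate (Corollary \ref{cor:tensors}). The third shows that L\^e's smooth realization theorem stops at order three (Example \ref{ex:triangle}).

The sections are arranged as follows. Section \ref{sec:formal} introduces formal scores and an information inequality. Section \ref{sec:real} contains the realization theorem, and Section \ref{sec:crit} the two results on regularity. In Section \ref{sec:cons} we draw consequences and compare with earlier work.

\

{\bf Notations}. We write $\Ss(\Om)$ for the Banach space of finite signed measures on $\Om$ with the total variation norm, and $\Pp(\Om)$ for the set of probability measures. Manifolds are smooth, separable, metrizable, without boundary, and modelled on a real Hilbert space of finite or infinite dimension. The letters $C$ and $c$ denote positive constants that may change from line to line.

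\section{Score fields and formal scores}\label{sec:formal}

This section fixes the data that we want to prescribe (Definitions \ref{def:field} and \ref{def:formal}). It also records the constraint that these data put on the distribution of a statistic (Lemma \ref{lem:info}), and provides the tool with which errors will be corrected (Lemma \ref{lem:R}).

\subsection{Statistical models and their scores}

A \emph{statistical model} is a map $\pb:M\to\Pp(\Om)$ whose directional derivatives exist in $\Ss(\Om)$ and form a continuous map $d\pb:TM\to\Ss(\Om)$. If $\dim M<\infty$, this says that $\pb$ is Fr\'echet-$C^1$, as in \cite[Definition 2.1]{JLS2017}. In infinite dimension it is a weaker requirement. For $v\in T_xM$ the measure $d\pb(v)$ is dominated by $\pb(x)$, and its density
\[
S_x(v)=\partial_v\log\pb(x)\in L^1(\Om,\pb(x))
\]
is the \emph{score}. It is linear in $v$ and has mean zero.

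For $\dim M<\infty$, the model is called \emph{$k$-integrable} if $\pb^{1/k}$ is a $C^1$-map. We shall use the following criterion \cite[Theorem 2.7]{JLS2017}: for $k>1$, the model is $k$-integrable if and only if $v\mapsto\|S_x(v)\|_{L^k(\pb(x))}$ is finite and continuous on $TM$.

\begin{definition}\label{def:field}
Let $\dim M<\infty$. A \emph{score field} is a family of probability measures $\nu_x$ on $T_x^*M$ with mean zero such that, in every chart, $\nu_x$ is weakly continuous in $x$ and has a continuous first absolute moment. It is \emph{nondegenerate} if no $\nu_x$ is concentrated on a hyperplane. A model \emph{realizes} $\nu$ if $S_x$ has distribution $\nu_x$ under $\pb(x)$ for every $x$.
\end{definition}

The score distributions of any model with $\dim M<\infty$ form a score field, because the densities and their derivatives are continuous in $L^1$.

\begin{definition}\label{def:formal}
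Let $(U,m)$ be a probability space, and write $\la\phi\ra=\int\phi\,dm$. A \emph{formal score} on $M$ is a family of bounded linear maps $\xi_x:T_xM\to L^1(m)$, continuous in the operator norm in charts, with $\la\xi_x(v)\ra=0$ for all $v$. It is \emph{nondegenerate} if every $\xi_x$ is bounded below. A model \emph{realizes} $\xi$ if, for all $x$ and $v\in T_xM$, the distribution of $S_x(v)$ under $\pb(x)$ equals that of $\xi_x(v)$ under $m$.
\end{definition}

By linearity and the Cram\'er--Wold theorem, the joint distributions for finitely many vectors at $x$ then agree as well.

\begin{lemma}\label{lem:formal}
Every nondegenerate score field is the field of distributions of a nondegenerate formal score.
\end{lemma}

\begin{proof}
Embed $T^*M$ as a subbundle of $M\times\R^d$. By \cite{BD1983}, one can assign to each probability measure $\nu$ on $\R^d$ a random vector on $[0,1]$ with distribution $\nu$, in such a way that weakly convergent sequences of measures give almost surely convergent sequences of vectors. Let $\xi_x$ be the vector assigned to $\nu_x$. As the first absolute moments are continuous, Scheff\'e's lemma shows that $\xi_x$ is continuous in $L^1$. Nondegeneracy of $\nu_x$ means that $v\mapsto\xi_x(v)$ is injective.
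\end{proof}

\subsection{An information inequality}

For $\phi\in L^\infty(m)$ we denote by $\la\phi\,\xi_x\ra$ the covector $v\mapsto\la\phi\,\xi_x(v)\ra$.

Suppose that $\pb$ realizes $\xi$, and let $\kappa$ be a statistic with values in a finite set $Y$ and distribution $q(x)=(q_y(x))_{y\in Y}$. For all $a_y\in\R$ and $v_y\in T_xM$ we have
\begin{equation}\label{eq:info}
\sum_{y\in Y}\big(a_yq_y(x)+dq_y(v_y)\big)\le\Big\la\max_{y\in Y}\big(a_y+\xi_x(v_y)\big)\Big\ra ,
\end{equation}
because the left side is the expectation of $a_\kappa+S_x(v_\kappa)$. The next lemma is a form of Blackwell's comparison theorem \cite{Blackwell1953,Torgersen1991}.

\begin{lemma}\label{lem:info}
Let $q:M\to\Pp(Y)$ be a statistical model that satisfies \eqref{eq:info} at $x$. Then there are $\rho_y\in L^\infty(m)$ with
\[
\rho_y\ge0,\qquad \sum_y\rho_y=1,\qquad \la\rho_y\ra=q_y(x),\qquad \la\rho_y\xi_x\ra=d_xq_y .
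\]
\end{lemma}

\begin{proof}
As $(\rho_y)$ runs through the nonnegative families with sum $1$, the points $(\la\rho_y\ra,\la\rho_y\xi_x\ra)_y$ fill a convex weak$^*$ compact subset of $(\R\times T_x^*M)^Y$. Its support function is the right side of \eqref{eq:info}. Now apply the separation theorem.
\end{proof}

In particular, \eqref{eq:info} contains the Cram\'er--Rao inequality for every real function $f(\kappa)$. Indeed, if $u=\sum f(y)q_y$, then $du(v)=\sum_y\la(f(y)-u(x))\rho_y\xi_x(v)\ra$, and the Cauchy--Schwarz inequality applies.

\subsection{A continuous right inverse}

Let $\xi$ be nondegenerate. Until the end of Section \ref{sec:real} we use the norm $|v|=\la|\xi_x(v)|\ra$ on $T_xM$, and its dual norm on $T_x^*M$. Locally these are uniformly equivalent to the norms of a chart.

\begin{lemma}\label{lem:R}
There is a continuous map $R:T^*M\to L^\infty(m)$ such that, for $\eta\in T^*_xM$,
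\[
\la R(\eta)\ra=0,\qquad \la R(\eta)\,\xi_x\ra=\eta,\qquad \|R(\eta)\|_\infty\le4|\eta| .
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, the equation $\la\phi\,\xi_x\ra=\eta$ has a solution with $\|\phi\|_\infty=|\eta|$. For $|\eta|=1$ let $F(\eta)$ be the closed convex set of solutions of norm at most $2$. Those of norm less than $2$ are dense in it. If $\phi$ is one of them and the unit covector $\eta'\in T^*_{x'}M$ is close to $\eta$, we obtain an element of $F(\eta')$ by adding to $\phi$ a function of the small norm $|\eta'-\la\phi\,\xi_{x'}\ra|$. So $F$ is lower semicontinuous, and it has a continuous selection by Michael's theorem \cite{Michael1956}. Subtract the mean, which is allowed since $\la\xi\ra=0$, and extend by positive homogeneity.
\end{proof}

\section{Realization of formal scores}\label{sec:real}

Here we prove the realization theorem (Theorem \ref{thm:main}). The model is built from an infinite sequence of observations. After finitely many of them the score is a conditional expectation of $\xi$ (Definition \ref{def:sub}). Each further observation moves the score, in a chosen direction, by a fixed fraction of its distance from $\xi$ (Proposition \ref{prop:step}). Since martingales converge, this distance must tend to zero.

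Throughout the section $\xi$ is a nondegenerate formal score. By a \emph{bump} we mean a bounded smooth function $h\ge0$ on $M$ with $|dh|$ bounded. Every neighborhood of a point contains the closed support of a bump that is positive at this point.

\subsection{Subsolutions}

\begin{definition}\label{def:sub}
A \emph{subsolution} consists of a compact metric space $\Om$ with a probability measure $\mu$ and a continuous map $\rho:M\times\Om\to L^\infty(m)$ such that
\begin{enumerate}
\item each $\rho(x,\om)$ has positive essential infimum;
\item $\int_\Om\rho(x,\om)\,d\mu(\om)=1$ in $L^\infty(m)$ for every $x$;
\item $p=\la\rho\ra$ is $C^1$ in $x$, and $dp=\la\rho\,\xi\ra$.
\end{enumerate}
\end{definition}

For fixed $x$, the probability measure $\rho\cdot(\mu\otimes m)$ has marginals $p\mu$ and $m$. Under this measure the score $S(v)=dp(v)/p$ of the model $p\mu$ is the conditional expectation of $\xi_x(v)$ given $\om$. We define the \emph{defect}
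\[
D(v)=\int_\Om\big\la|\xi_x(v)-S(v)|\,\rho\big\ra\,d\mu .
\]
It is continuous on $TM$, and on each tangent space it is a seminorm with $D(v)\le2|v|$.

\begin{proposition}\label{prop:step}
Let $\rho$ be a subsolution, $V$ a continuous vector field and $0<\eps\le1/4$. Equip $\Om'=\Om\times[0,1]\times S^1$ with the product $\mu'$ of $\mu$ and the uniform distributions. There is a subsolution $\rho'$ on $\Om'$, whose average over the two new variables is $\rho$, such that everywhere
\begin{equation}\label{eq:gain}
|p'-p|\le\eps p,\qquad \|dp'(V)-dp(V)\|_{L^1(\mu')}\ge\tfrac1{16}D(V)-\eps .
\end{equation}
\end{proposition}

\begin{proof}
Fix $x_0\in M$. With all quantities evaluated at $x_0$, let $\sigma$ be the function $(\xi(V)-S(V))/\eps$ truncated to $[-1,1]$, and put
\[
\phi^0=\tfrac15\,\rho\,\big(\sigma-\la\sigma\rho\ra/p\big).
\]
This is a continuous map $\Om\to L^\infty(m)$. At $x_0$ it satisfies $\la\phi^0\ra=0$, $|\phi^0|\le\frac25\rho$ and
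\[
\la\phi^0\xi(V)\ra=\tfrac15\big\la\sigma\,(\xi(V)-S(V))\,\rho\big\ra\ge\tfrac15\big\la|\xi(V)-S(V)|\,\rho\big\ra-\tfrac15\eps p .
\]
In a chart at $x_0$, let $u(\cdot,\om)$ be the linear function with differential $\la\phi^0(\om)\xi_{x_0}\ra$. Put $\phi=\phi^0+R(d_xu-\la\phi^0\xi_x\ra)$. Since $\Om$ is compact, there are a neighborhood $O$ of $x_0$ and $c>0$ such that over $O$
\begin{equation}\label{eq:local}
\begin{gathered}
\rho\ge c,\qquad |\phi|\le\tfrac12\rho,\qquad \la\phi\ra=0,\qquad \la\phi\,\xi\ra=du,\\
\int_\Om|du(V)|\,d\mu\ge\tfrac15D(V)-\eps .
\end{gathered}
\end{equation}

By the Lindel\"of property we can choose such data $(O_i,c_i,\phi_i,u_i)$, $i\ge1$, and bumps $h_i$ supported in $O_i$, so that the sets $\{h_i>2\}$ cover $M$. Let $B:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t\in[0,1]$ put
\[
b_i(x,t)=B\big(2^{i+1}(h_i(x)-t)\big),\qquad \chi_i=b_i\prod_{j<i}(1-b_j).
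\]
The $\chi_i$ form a partition of unity that is locally finite, uniformly in $t$, and each $|d\chi_i|$ is bounded. Choose $\lambda_i>0$ with $\lambda_i^{-1}(1+4\sup|d\chi_i|)\le2^{-i}\eps c_i$. For $\theta\in S^1$ define
\[
\rho'=\rho+\sum_i\Big[\chi_i\cos(\theta+\lambda_iu_i)\,\phi_i+\lambda_i^{-1}\sin(\theta+\lambda_iu_i)\big(\chi_i+R(d\chi_i)\big)\Big].
\]
Then $\rho'$ is continuous, $\rho'\ge\rho/4$, and its average over $\theta$ is $\rho$. By \eqref{eq:local} and Lemma \ref{lem:R},
\begin{align*}
p'=\la\rho'\ra&=p+\sum_i\lambda_i^{-1}\chi_i\sin(\theta+\lambda_iu_i),\\
\la\rho'\xi\ra&=dp+\sum_i\big[\chi_i\cos(\theta+\lambda_iu_i)\,du_i+\lambda_i^{-1}\sin(\theta+\lambda_iu_i)\,d\chi_i\big]=dp' .
\end{align*}
Hence $\rho'$ is a subsolution, and $|p'-p|\le\eps p$.

Fix $x$. The set of $t$ for which some $b_i(x,t)$ lies in $(0,1)$ has measure at most $\sum 2^{-i-1}=1/2$. For any other $t$, one $\chi_i$ equals $1$ at $x$ and the others equal $0$. These are extreme values, so all differentials $d\chi_j$ vanish at $x$, and $dp'-dp=\cos(\theta+\lambda_iu_i)\,du_i$. The mean of $|\cos|$ is $2/\pi$. The norm in \eqref{eq:gain} is therefore at least $\frac1\pi(\frac15D(V)-\eps)$, and $5\pi<16$.
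\end{proof}

\subsection{The realization theorem}

\begin{theorem}\label{thm:main}
Every nondegenerate formal score $\xi$ on $M$ is realized by a statistical model $\pb(x)=p(x,\cdot)\mu$ that is a homeomorphism onto its image.

Moreover, let $Y$ be finite, let $q:M\to\Pp(Y)$ be a statistical model satisfying \eqref{eq:info} at every point, and let $0<\eps<1$. Then $\pb$ can be chosen together with a statistic $\kappa:\Om\to Y$ that has distribution $q^\eps=(1-\eps)q+\eps/|Y|$ and is almost sufficient, in the sense that
\begin{equation}\label{eq:suff}
1-\eps\le\frac{p(x,\om)}{|Y|\,q^\eps_{\kappa(\om)}(x)}\le1+\eps\qquad\text{for all }x,\om .
\end{equation}
\end{theorem}

\begin{proof}
If $Y$ is a point, \eqref{eq:info} holds trivially. So it suffices to prove the second statement. Fix numbers $\eps_k\in(0,1/4]$, $k\geq 0$, with $\prod(1+\eps_k)\le1+\eps$ and $\prod(1-\eps_k)\ge1-\eps$.

\emph{Step 1: the first subsolution.} At a point $x_0$, take the functions of Lemma \ref{lem:info} and replace $\rho_y$ by $(1-\eps)\rho_y+\eps/|Y|$. For $x$ near $x_0$ put
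\[
\psi_y=q_y^\eps(x)-q^\eps_y(x_0)+R\big(d_xq_y^\eps-\la\rho_y\xi_x\ra\big).
\]
The average $\bar\psi$ of the $\psi_y$ satisfies $\la\bar\psi\ra=0$ and $\la\bar\psi\,\xi_x\ra=0$. Thus, near $x_0$, the functions $\tilde\rho_y=\rho_y+\psi_y-\bar\psi$ have positive essential infimum, add up to $1$, and satisfy $\la\tilde\rho_y\ra=q^\eps_y$ and $\la\tilde\rho_y\xi\ra=dq_y^\eps$. These conditions are pointwise and convex, so a partition of unity gives such functions on all of $M$. Then $|Y|\tilde\rho_y$ is a subsolution on $Y$ with the uniform measure.

Choose bumps $h_j$ such that the sets $\{h_j>0\}$ form a base of the topology and $\tilde\rho$ is bounded away from zero on each support. On $\Om_0=Y\times\{\pm1\}^{\N}$ with the uniform measure put
\[
\rho_0(x,y,\zeta)=|Y|\tilde\rho_y(x)+\sum_jc_j\zeta_j\big(h_j(x)+R(d_xh_j)\big).
\]
If the $c_j>0$ are small enough, this is a subsolution, and $p_0/(|Y|q_y^\eps)$ differs from $1$ by at most $\eps_0$. Under $p_0$ the coordinate $y$ has distribution $q^\eps$, and $\zeta_j$ has expectation $c_jh_j(x)$.

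\emph{Step 2: the limit.} Take countably many continuous vector fields whose values are dense in each tangent space. List them as $V_0,V_1,\dots$, each infinitely often. Let $\rho_{k+1}$ arise from $\rho_k$ by Proposition \ref{prop:step} with $V_k$ and $\eps_{k+1}$. We regard all $\rho_k$ as functions on the infinite product $(\Om,\mu)$, and write $p_k$, $S_k$, $D_k$ for their densities, scores and defects.

The $p_k$ converge to a continuous function $p$, and $p_k/p\to1$ uniformly. Moreover $p_k$ is the conditional expectation of $p$ given the variables of the first $k$ steps. So \eqref{eq:suff} holds with $\kappa=y$, the statistic $\kappa$ has distribution $q^\eps$, and $\E_{\pb(x)}\zeta_j=c_jh_j(x)$. The last identity shows that the continuous map $\pb$ is a homeomorphism onto its image.

\emph{Step 3: the distribution of the score.} Fix $v\in T_xM$. Under $\pb(x)$ the sequence $S_k(v)$ is a martingale. It is uniformly integrable, since every term is a conditional expectation of a variable with the distribution of $\xi_x(v)$. Hence it converges in $L^1(\pb(x))$ to a limit $S(v)$, which is linear in $v$, and
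\[
dp_k(v)\longrightarrow S(v)\,p\qquad\text{in }L^1(\mu).
\]
By \eqref{eq:gain} this forces $D_k(V_k(x))\to0$. As the $D_k$ are seminorms bounded by $2|\cdot|$, the choice of the $V_k$ gives
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}D_k(v)=0\qquad\text{for all }v\in TM .
\end{equation}
The variables $S_k(v)$ and $\xi_x(v)$ are coupled with mean distance $D_k(v)$. Therefore $S(v)$ has the distribution of $\xi_x(v)$.

\emph{Step 4: differentiability.} For $l\ge k$, the difference $S_l(v)-S_k(v)$ is a conditional expectation of $\xi_x(v)-S_k(v)$ under $\rho_l\cdot(\mu\otimes m)$. Letting $l\to\infty$ we get
\[
\|S(v)p-S_k(v)p\|_{L^1(\mu)}\le D_k(v).
\]
Both $D_k$ and $v\mapsto S_k(v)p\in L^1(\mu)$ are continuous on $TM$. With \eqref{eq:liminf} it follows that $v\mapsto S(v)p$ is continuous. Along a segment $\gamma$ in a chart we have
\[
p_k(\gamma(t))-p_k(\gamma(0))=\int_0^tdp_k(\dot\gamma),\qquad \|dp_k(\dot\gamma)\|_{L^1(\mu)}\le|\dot\gamma| .
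\]
By dominated convergence the same identity holds for $p$, with integrand $S(\dot\gamma)p$. So $\pb$ is a statistical model with score $S$.
\end{proof}

\begin{remark}\label{rem:singular}
The model $q$ may be singular and unidentifiable. Also, composing $\pb$ with a $C^1$-map $f:M'\to M$ realizes the possibly degenerate formal score $f^*\xi$. But nondegeneracy cannot simply be dropped from the theorem. If $\eta$ is a contact form on $\R^3$, a model with scores $\pm\eta$ would be constant along all curves tangent to $\ker\eta$, and hence constant.
\end{remark}

\section{The critical H\"older exponent}\label{sec:crit}

In this section $M$ is finite dimensional. A model is \emph{of class $C^{1,\alpha}$} if, in charts, its derivative is locally $\alpha$-H\"older continuous for the total variation norm. We first find an obstruction for $\alpha>1/2$ (Theorem \ref{thm:rigid}). Then we construct models for every $\alpha<1/2$ (Theorem \ref{thm:holder}). This needs a second construction, because the one in Section \ref{sec:real} gives no rate.

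\subsection{An obstruction above the exponent $1/2$}

\begin{theorem}\label{thm:rigid}
Let $s_1,\dots,s_N$ be $1$-forms of class $C^1$ that are pairwise different at every point. Let $\pb$ be a model whose score distribution has support $\{s_1(x),\dots,s_N(x)\}$ at each $x$. If $\pb$ is of class $C^{1,\alpha}$ with $\alpha>1/2$, then every $s_j$ is closed.
\end{theorem}

\begin{proof}
Suppose that $ds_1\ne0$ at $x$. In a chart, let $\gamma:[0,4\ell]\to M$ run with unit speed around a small square of side $\ell$, with $\gamma(0)=x$. By Stokes' theorem the plane of the square can be chosen so that $|\oint_\gamma s_1|\ge c\ell^2$. Constants in this proof do not depend on $\ell$.

The measures $\pb(\gamma(t))$ have densities $p_t$ with respect to a common measure \cite[Proposition 2.3]{JLS2017}. Choose jointly measurable versions $S_t$ of the scores at $\gamma(t)$. They are bounded, and the equation $\dot p_t=S_t(\dot\gamma)p_t$ in $L^1$ gives $p_t=p_0\exp\int_0^tS(\dot\gamma)$. Put $\PP=\pb(x)$. For small $\ell$ we have, $\PP$-almost surely,
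\begin{equation}\label{eq:loop}
\tfrac12\le p_t/p_0\le2,\qquad \int_0^{4\ell}S_t(\dot\gamma)\,dt=0 .
\end{equation}
From $(S_t-S_{t'})p_t=(S_tp_t-S_{t'}p_{t'})+S_{t'}(p_{t'}-p_t)$ we get $\E|S_t-S_{t'}|\le C|t-t'|^\alpha$.

Consider the random set $A=\{t: S_t\ne s_1(\gamma(t))\}$. The forms $s_j$ are uniformly separated near $x$, so
\begin{equation}\label{eq:switch}
\E|\one_A(t)-\one_A(t')|\le C|t-t'|^\alpha .
\end{equation}
By \eqref{eq:loop}, $|A|\ge c\ell^2$ almost surely. The event $0\notin A$ has a positive probability that does not depend on $\ell$, and $\E(|A|;\,0\notin A)\le C\ell^{1+\alpha}$ by \eqref{eq:switch}. Hence $\PP(|A|\le2\ell)\ge c$ for small $\ell$.

If $|A|\le2\ell$, every $t\in A$ lies in a subinterval of $[0,4\ell]$ of length $2|A|$, at least half of which is outside $A$. On this event
\[
I:=\int_A\int_{[0,4\ell]\setminus A}\frac{dt'\,dt}{|t-t'|^{3/2}}\ge\frac{|A|^2}{(2|A|)^{3/2}}\ge c\ell .
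\]
Thus $\E I\ge c\ell$. On the other hand \eqref{eq:switch} gives $\E I\le C\ell^{\alpha+1/2}$. This is a contradiction as $\ell\to0$.
\end{proof}

\begin{example}\label{ex:triangle}
On the torus $\R^2/2\pi\Z^2$, let $\nu_x$ be uniform on the covectors
\[
s_j=\cos\big(x_1+\tfrac{2\pi j}3\big)\,dx_1+\sin\big(x_1+\tfrac{2\pi j}3\big)\,dx_2,\qquad j=1,2,3 .
\]
The covariance is the flat metric $\frac12(dx_1^2+dx_2^2)$. At every point some $ds_j$ is nonzero. So $\nu$ has no realization of class $C^{1,\alpha}$, $\alpha>1/2$, on any open set. Adding $\pm dx_3\pm\dots\pm dx_n$ with independent signs gives such a field on the $n$-torus.

Identify the covectors of the $2$-torus with complex numbers $z$. The nonnegative quartic polynomial $(|z|^2-1)^2+|z^2-e^{3ix_1}\bar z|^2$ vanishes exactly at the three atoms. Among centered distributions, $\nu_x$ is therefore determined by its moments $\T^2,\T^3,\T^4$. These three analytic tensors are the canonical tensors of a $C^1$ model by Theorem \ref{thm:main}, but not of any $C^2$ model. By contrast, the pair $(\T^2,\T^3)$ comes from a smooth model by \cite{Le2005}.
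\end{example}

\subsection{Lipschitz fields and reduction to finitely many atoms}

\begin{definition}\label{def:lip}
A score field on a compact manifold is \emph{Lipschitz} if
\[
\nu_x=\int_U\delta_{s(x,u)}\,w(x,u)\,dm(u)
\]
for a probability space $(U,m)$, where the $1$-forms $s(\cdot,u)$ and the functions $\log w(\cdot,u)$ are measurable in $u$, and are bounded and Lipschitz uniformly in $u$.
\end{definition}

This covers Example \ref{ex:triangle}, all fields with finitely many Lipschitz atoms and positive Lipschitz weights, and the uniform distributions on the unit spheres or balls of a smooth Riemannian metric.

\begin{theorem}\label{thm:holder}
Let $\nu$ be a nondegenerate Lipschitz score field on a compact manifold $M$, and let $\alpha<1/2$. Then $\nu$ is realized by a statistical model of class $C^{1,\alpha}$.
\end{theorem}

The proof occupies the rest of this section. First embed $M$ in some $\R^n$, and let $\pi:O\to M$ be the projection of a thin tubular neighborhood. Replace $w$ by $w\circ\pi$ and $s$ by $\pi^*s+\sum_k\pm\, d(x_k-\pi_k)$, with independent random signs. We obtain a uniformly nondegenerate field on $O$, with uniform bounds and uniform local Lipschitz constants, whose restriction to $TM$ is $\nu$. We call it $\nu$ again. It suffices to realize it on $O$, with H\"older estimates between points of $M$.

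\begin{lemma}\label{lem:finite}
There is a random score field $\sum_{j=1}^Nw_j(x)\delta_{s_j(x)}$ on $O$ whose expectation is $\nu_x$ for every $x$, with the following properties. The $s_j$ and $w_j$ are bounded and have bounded gradients, $w_j\ge c_0>0$, and the maps
\[
Z(x):\R^N\to\R^{1+n},\qquad Z\rho=\Big(\sum_j\rho_j,\ \sum_j\rho_js_j(x)\Big),
\]
have linear right inverses $Z^+(x)$ that are bounded and have bounded gradients. The numbers $N$, $c_0$ and all bounds are not random.
\end{lemma}

Here and below a gradient bound is a bound for the local Lipschitz constant. The atoms $s_j$ need not be distinct.

\begin{proof}
Put $z(x,u)=w(x,u)\,(1,s(x,u))\in\R^{1+n}$. Then $\int z\,dm=(1,0)$, and $\int zz^{\top}dm\ge cI$ by nondegeneracy. Let $\eta>0$ be small. By the Arzel\`a--Ascoli theorem on $M$, we can divide $U$, up to a null set, into finitely many pieces of masses $m_l>0$ on each of which $z(\cdot,u)$ varies by at most $\eta$ in the supremum norm. From each piece draw two points $u_l,u'_l$ according to the normalized measure, all independently. Put
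\[
z_l=z(\cdot,u_l),\qquad G=\sum_lm_lz_lz_l^{\top},\qquad e=\sum_lm_lz_l-(1,0),
\]
and define $z'_l,G',e'$ from the $u'_l$ in the same way. Then $|e|\le\eta$, $\E e=0$, and $G\ge cI/2$ for small $\eta$. We correct the error of each sample by reweighting the other one. Let
\[
a_l=1-z_l\cdot G^{-1}e',\qquad a'_l=1-z'_l\cdot G'^{-1}e .
\]
For small $\eta$ these numbers lie in $[1/2,3/2]$, and
\[
\sum_la_lm_lz_l=(1,0)+e-e',\qquad \sum_la'_lm_lz'_l=(1,0)+e'-e .
\]
Hence
\[
\frac12\sum_lm_l\Big(a_l\,w(x,u_l)\,\delta_{s(x,u_l)}+a'_l\,w(x,u'_l)\,\delta_{s(x,u'_l)}\Big)
\]
is a centered probability measure. By independence, $a_l$ has conditional expectation $1$ given the first sample, and $a'_l$ has conditional expectation $1$ given the second. So the expectation of this measure is $\nu_x$. Finally $ZZ^{\top}\ge cG$, and we take $Z^+=Z^{\top}(ZZ^{\top})^{-1}$.
\end{proof}

The points $u_l,u_l'$ will be part of the sample point. We condition on them, and assume $c_0\le1/4$. From now on constants $C$ depend only on $n$, $N$, $c_0$ and the bounds in Lemma \ref{lem:finite}.

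\subsection{A periodic function with prescribed gradient distribution}

The following function lets us insert all atoms at one length scale. This is what produces the sharp exponent.

Let $\Aa$ be a finite set. For $a\in\Aa$ let $\ell_a>0$ and $b_a\ge0$, and put $b_A=\sum_{a\in A}b_a$ for $A\subset\Aa$. Assume that
\begin{equation}\label{eq:load}
b_\Aa\le\min_{a\in\Aa}\ell_a .
\end{equation}
For $\tau\in\prod_a[0,\ell_a]$ define
\[
\Phi(\tau,b)=-\sum_{a\in\Aa}\frac{b_a\tau_a}{\ell_a}-\max_{A\subset\Aa}\Big(b_A-\max_{a\in A}\tau_a\Big),
\]
where the empty set contributes $0$. Indices with $b_a=0$ can be deleted without changing $\Phi$.

Add an index $0$ with $\tau_0=0$. We call $(\tau,b)$ \emph{generic} if $0<\tau_a<\ell_a$ for $a\in\Aa$ and
\begin{equation}\label{eq:generic}
\tau_a-\tau_{a'}\ne b_A\qquad\text{for all }a\ne a'\text{ in }\Aa\cup\{0\}\text{ and all }A\subset\Aa .
\end{equation}
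Let $A(a)=\{a'\in\Aa:\tau_{a'}\le\tau_a\}$. At a generic point the numbers $b_{A(a)}-\tau_a$, $a\in\Aa\cup\{0\}$, are distinct. Let $a^*$ be the index of the largest one. Near a generic point $a^*$ and $A(a^*)$ are constant, and
\begin{equation}\label{eq:Philocal}
\Phi=\tau_{a^*}-\sum_{a\in\Aa}\frac{b_a\tau_a}{\ell_a}-b_{A(a^*)} .
\end{equation}

\begin{lemma}\label{lem:ballot}
The function $\Phi$ takes equal values at $\tau_a=0$ and $\tau_a=\ell_a$. So it is a Lipschitz function of $b$ and $\tau\in\prod_a\R/\ell_a\Z$, with a constant depending only on $|\Aa|$. If $\tau$ is uniformly distributed, then
\[
\PP(a^*=a)=b_a/\ell_a\qquad(a\in\Aa),
\]
and $\PP(a\in A(a^*))$ is Lipschitz in $b$ with constant $C(|\Aa|)/\min\ell_{a'}$.
\end{lemma}

\begin{proof}
Let $W$ be the maximum in the definition of $\Phi$, and let $W'$ be the same maximum over the sets not containing $a$. If $\tau_a=0$, then $W=W'+b_a$. If $\tau_a=\ell_a$, then $W=W'$ by \eqref{eq:load}. This proves the first claim.

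By \eqref{eq:Philocal}, $\partial\Phi/\partial\tau_a=\one_{\{a^*=a\}}-b_a/\ell_a$ almost everywhere, and by periodicity this derivative has mean zero.

Finally, replacing $b$ by $b'$ can change $a^*$ only if one of the differences $\tau_a-\tau_{a'}-b_A$ in \eqref{eq:generic} has absolute value at most $\sum|b_a-b'_a|$. Each such difference has a density bounded by $1/\min\ell_{a'}$.
\end{proof}

\subsection{The iteration}

Let $K$ be large, and put $\eps=1/(C_1K)$, where the constant $C_1$ will be fixed below. In the states that we now define, $\rho$ plays the same role as in Definition \ref{def:sub}, $\delta$ measures how far the score is from being an atom, and $r$ is the local length scale.

\begin{definition}
Let $0<\delta\le1$. A \emph{$\delta$-state} consists of
\begin{itemize}
\item a $1$-Lipschitz function $r:\R^n\to[0,\eps\delta]$ that vanishes outside $O$,
\item a locally Lipschitz function $p$ on $O$ with $|p-1|\le(1-\delta)/2$, which is $C^1$ on $\{r>0\}$,
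\item a locally Lipschitz map $\rho:\{r>0\}\to\R^N$ and a locally constant index $i:\{r>0\}\to\{1,\dots,N\}$,
\end{itemize}
such that on $\{r>0\}$
\[
(p,dp)=Z\rho,\qquad |\nabla\rho|\le\delta/r,\qquad \rho_i\ge c_0,\qquad c_0\delta\le\rho_j\le2\delta\quad(j\ne i).
\]
\end{definition}

\begin{proposition}\label{prop:iterate}
There are constants $C,C_1,K_0$ such that the following holds for $K\ge K_0$ and $\delta'=\delta/K$. From every $\delta$-state one can construct a random $\delta'$-state $(r',p',\rho',i')$ such that $|\nabla(p'-p)|\le C$ on $O$ and, for every $x$ with $r(x)>0$,
\begin{gather}
\PP\big(r'(x)<t\,\eps\, r(x)\big)\le Ct\qquad(t>0),\label{eq:scale}\\
\E\rho'(x)=\rho(x),\qquad \E|\rho'(x)-\rho(x)|\le C\delta .\label{eq:mart}
\end{gather}
\end{proposition}

\begin{proof}
No constant $C$ in this proof depends on $C_1$, $K$ or $\delta$. We often use that $r\le\eps\delta$, and in particular that $\delta/r\ge1$.

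\emph{Step 1: weights and cubes.} Write
\[
\rho=\delta'\one+P\beta,\qquad P=p-N\delta',\qquad \one=(1,\dots,1).
\]
If $K_0$ is large, then $1/4\le P\le2$, and $\beta$ is a probability vector with $\beta_i\ge c_0/4$ and $\beta_j\le C\delta$ for $j\ne i$. Also $|\nabla P|\le C$ and $|\nabla\beta|\le C\delta/r$.

Put $c_1=c_0/20$. Consider all closed dyadic cubes $Q$, with centers $x_Q$, such that
\[
\tfrac14c_1r(x_Q)<\operatorname{diam}(3Q)\le c_1r(x_Q).
\]
They cover $\{r>0\}$. On $3Q$ we have $|r-r(x_Q)|\le c_1r(x_Q)$, and $i$ is constant. Each ball $B(x,r(x)/2)$ meets at most $C$ of the cubes $3Q$. Normalizing rescaled copies of one fixed bump function, we get a partition of unity $\chi_Q$ on $\{r>0\}$ with supports in $2Q$ and $|\nabla\chi_Q|\le C/r$.

Our indices are the pairs $a=(Q,j)$ with $j\ne i$ on $Q$. For such a pair put
\[
\ell_a=\eps\, r(x_Q),\qquad v_a(x)=P(x)\big(s_j(x)-s_i(x)\big),\qquad \bar v_a=v_a(x_Q),
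\]
and put $v_0=\bar v_0=0$. Let $\gamma_a$ be the convolution of $\chi_Q\beta_j$ with a standard mollifier of radius $\ell_a$, and let $b_a=\ell_a\gamma_a$. For large $C_1$ the support of $\gamma_a$ lies in the interior of $3Q$. We have $0\le\gamma_a\le C\delta$ and
\begin{equation}\label{eq:moll}
|\gamma_a-\chi_Q\beta_j|\le C\eps\delta,\qquad |db_a|\le C\eps\delta,\qquad |\nabla db_a|\le C\delta/r .
\end{equation}
Let $\Aa(x)$ be the set of pairs with $x\in3Q$. For large $C_1$ we have $\sum_a\gamma_a(x)\le1-c_0/8$, while the ratio of any two periods $\ell_a$ with $a\in\Aa(x)$ is at least $1-2c_1=1-c_0/10$. So \eqref{eq:load} holds for $\Aa(x)$, with strict inequality.

\emph{Step 2: the new density and scale.} Let $\theta_a$ be independent and uniform on $[0,1]$, and let
\[
\tau_a(x)=\bar v_a\cdot x+\ell_a\theta_a\pmod{\ell_a}.
\]
On $\{r>0\}$ define, using the index set $\Aa(x)$,
\[
f(x)=\Phi(\tau(x),b(x)),\qquad h=f-\E f,\qquad p'=p+h .
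\]
By Lemma \ref{lem:ballot}, $|\nabla h|\le C$. Moreover $|h|\le C\eps\delta r$. Extended by zero, $h$ is thus continuous and satisfies $|\nabla h|\le C$ on all of $O$.

Let $G$ be the set of $x\in\{r>0\}$ at which $(\tau(x),b(x))$ is generic. It is open, because $\Aa(x')\subset\Aa(x)$ for $x'$ near $x$. Put
\[
r'=\min\big(\eps r,\ \operatorname{dist}(\cdot,\R^n\setminus G)\big).
\]
Then $r'$ is $1$-Lipschitz, $r'\le\eps\delta'$, and $\{r'>0\}=G$.

To prove \eqref{eq:scale} we may assume $t\le1$. Suppose that there is a nongeneric point within distance $t\eps r(x)$ of $x$. Then, at $x$, either some $\tau_a$ is within $Ct\eps r(x)$ of $0$ or $\ell_a$, or one of the differences $\tau_a-\tau_{a'}-b_A$ in \eqref{eq:generic} has absolute value at most $Ct\eps r(x)$. Only pairs whose cubes $3Q$ meet $B(x,r(x)/2)$ are involved. So there are at most $C$ such events, each of probability at most $Ct$. This proves \eqref{eq:scale}.

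In particular each $x$ with $r(x)>0$ lies in $G$ almost surely. By dominated convergence, $\E f$ is $C^1$ on $\{r>0\}$ with differential $\E\,df$. On $G$, formula \eqref{eq:Philocal} and Lemma \ref{lem:ballot} give
\begin{equation}\label{eq:dh}
\begin{split}
dh={}&\bar v_{a^*}-\sum_a\gamma_a\bar v_a\\
&-\sum_a\Big(\frac{\tau_a}{\ell_a}-\frac12+\one_{\{a\in A(a^*)\}}-\PP\big(a\in A(a^*)\big)\Big)\,db_a .
\end{split}
\end{equation}
The coefficients in the second line are bounded, and on $G$ their gradients are at most $C/(\eps r)$. By \eqref{eq:moll}, the second line is bounded by $C\eps\delta$ and its gradient by $C\delta/r$.

\emph{Step 3: the new weights.} On $G$ let $i'=j$ if $a^*=(Q,j)$, and $i'=i$ if $a^*=0$. This index is locally constant. Let $e_1,\dots,e_N$ be the standard basis of $\R^N$, and let $\tilde\beta=\E e_{i'}$. By Lemma \ref{lem:ballot}, $\tilde\beta_j=\sum_Q\gamma_{(Q,j)}$ for $j\ne i$. Hence $|\beta-\tilde\beta|\le C\eps\delta$ and $|\nabla\tilde\beta|\le C\delta/r$. Define
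\[
\Delta=P(e_{i'}-\tilde\beta),\qquad F=(h,dh)-Z\Delta,\qquad \rho'=\rho+\Delta+Z^+F .
\]
Then $Z\rho'=(p',dp')$. Since $\Delta$, $h$ and $dh$ have mean zero, $\E\rho'=\rho$.

We have $Z\Delta=(0,\ v_{a^*}-\sum_a\gamma_av_a)$. On $3Q$, the difference $v_a-\bar v_a$ is bounded by $Cr\le C\eps\delta$ and its gradient by $C$. Comparing with \eqref{eq:dh}, we find $|F|\le C\eps\delta$ and $|\nabla F|\le C\delta/r$ on $G$. Since
\[
\rho'=\delta'\one+Pe_{i'}+P(\beta-\tilde\beta)+Z^+F,
\]
it follows that on $G$
\[
|\rho'-\delta'\one-Pe_{i'}|\le C\eps\delta=\frac C{C_1}\,\delta',\qquad |\nabla\rho'|\le\frac{C\delta}r\le\frac{C}{C_1}\,\frac{\delta'}{r'} .
\]
Now fix $C_1$ so large that $C/C_1\le1/2$ and $|h|\le\delta'$. Then $\rho'_{i'}\ge1/4$, the other entries of $\rho'$ lie in $[\delta'/2,3\delta'/2]$, and $|p'-1|\le(1-\delta')/2$ for $K\ge3$. So we have a $\delta'$-state. Finally $\E|\Delta|\le C\,\PP(i'\ne i)\le C\delta$, which completes \eqref{eq:mart}.
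\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
For large $K$, the data
\[
p_0=1,\qquad \rho_0=(w_1,\dots,w_N),\qquad i_0=1,\qquad r_0=\min\big(\eps,\operatorname{dist}(\cdot,\R^n\setminus O)\big)
\]
form a $1$-state. Applying Proposition \ref{prop:iterate} repeatedly, with independent randomness, we obtain $K^{-k}$-states $(r_k,p_k,\rho_k,i_k)$. Let $(\Om,\mu)$ be the completed probability space that carries the points $u_l,u_l'$ of Lemma \ref{lem:finite} and one uniform variable for each step, each dyadic cube and each $j$. The construction involves no further choices, so all objects are measurable on $\Om$.

Fix $0<\sigma<1$. By \eqref{eq:scale}, for every $x\in O$,
\begin{equation}\label{eq:moment}
\E\,r_k(x)^{-\sigma}\le(C_\sigma K)^k\,r_0(x)^{-\sigma},
\end{equation}
where $C_\sigma$ does not depend on $K$. We take $K$ so large that $C_\sigma\le K^{1-\sigma}$.

By \eqref{eq:moment}, $r_k(x)>0$ almost surely for each $x\in O$. Since $\rho_k$ is bounded and $|\nabla p_k|\le Ck$, dominated convergence shows that $p_k:O\to L^1(\mu)$ is a $C^1$-map with $(p_k,dp_k)=Z\rho_k$. By \eqref{eq:mart}, $\rho_k(x)$ converges in $L^1(\mu)$ to a limit $\rho(x)\ge0$, and
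\begin{equation}\label{eq:tail}
\E|\rho(x)-\rho_k(x)|\le CK^{-k}\qquad\text{for all }x\in O.
\end{equation}
Hence $p=\lim p_k$ is a $C^1$-map into $L^1(\mu)$, with $p\ge1/2$ and $(p,dp)=Z\rho$.

All entries of $\rho_k(x)$ but one are at most $2K^{-k}$. So almost surely $\rho(x)$ has exactly one nonzero entry, say the $J$-th, and then $dp/p=s_J(x)$. The conditional expectation of $\rho(x)$ given the points $u_l,u'_l$ is $(w_1(x),\dots,w_N(x))$. For every bounded Borel function $\psi$, Lemma \ref{lem:finite} therefore gives
\[
\int_\Om\psi(dp/p)\,p\,d\mu=\E\sum_jw_j(x)\,\psi(s_j(x))=\int\psi\,d\nu_x .
\]
Thus $\pb=p\mu$ is a statistical model that realizes $\nu$.

It remains to estimate its derivative. Let $x,y\in M$ and $t=|x-y|\le1$. If $r_k(x)>2t$, then $r_k>t$ on the segment from $x$ to $y$, and so $|\rho_k(x)-\rho_k(y)|\le K^{-k}$. The function $r_0$ is bounded below on $M$. By \eqref{eq:moment}, \eqref{eq:tail} and Markov's inequality,
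\[
\E|\rho(x)-\rho(y)|\le CK^{-k}+C\,\PP\big(r_k(x)\le2t\big)\le C_K\big(K^{-k}+t^\sigma K^{(2-\sigma)k}\big).
\]
Choose $k$ with $K^{-k-1}<t^{\sigma/(3-\sigma)}\le K^{-k}$. Then the right side is at most a constant times $t^{\sigma/(3-\sigma)}$. As $Z$ is Lipschitz on $M$, the model is of class $C^{1,\sigma/(3-\sigma)}$. This exponent tends to $1/2$ as $\sigma\to1$.
\end{proof}

\section{Consequences and related work}\label{sec:cons}

We now apply Theorem \ref{thm:main} to the canonical tensors, to the norms that govern $k$-integrability, and to the Cram\'er--Rao inequality. We close with a comparison with earlier results and a summary.

\subsection{Canonical tensors and $k$-integrability}

The canonical tensors of a model are $\T^k(v,\dots,v)=\E_{\pb(x)}S_x(v)^k$.

\begin{corollary}\label{cor:tensors}
Let $\dim M<\infty$, and let $\T^k$, $k\ge2$, be continuous symmetric $k$-tensors on $M$. Assume that $\T^2$ is positive definite and that $\sup_k|\T^k(v,\dots,v)|^{1/k}/k<\infty$ for each $v\in TM$. Then the following are equivalent.
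\begin{enumerate}
\item The $\T^k$ are the canonical tensors of an identifiable model that is $k$-integrable for every $k$.
\item At each single point $x$, the $\T^k_x$ are the moments of a centered probability measure on $T_x^*M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (1) implies (2). Assume (2), and call the measures $\nu_x$. By the growth condition, $\nu_x$ has a finite Laplace transform near $0$, so it is determined by its moments. By the method of moments $\nu_x$ is weakly continuous in $x$. The even moments are locally bounded, so all absolute moments are continuous. Now apply Lemma \ref{lem:formal}, Theorem \ref{thm:main} and \cite[Theorem 2.7]{JLS2017}.
\end{proof}

\begin{corollary}\label{cor:finsler}
Let $\dim M<\infty$, and let $k\ge1$ not be an even integer. Let $F$ be a continuous function on $TM$ that is a norm on each tangent space. There is a $k$-integrable model with $\|S_x(v)\|_{L^k(\pb(x))}=F(v)$ for all $v$ if and only if each $(T_xM,F)$ is isometric to a subspace of an $L^k$ space.
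\end{corollary}

\begin{proof}
Necessity is clear. Conversely, the assumption gives $F(v)^k=\int|\eta(v)|^kd\sigma_x(\eta)$ for an even measure $\sigma_x$ on the unit sphere of $T_x^*M$, taken for an auxiliary metric. This measure is unique because $k$ is not an even integer \cite{Neyman1984}. Its mass $|\sigma_x|$ is locally bounded, so uniqueness implies that $\sigma_x$ is weakly continuous. The images of $\sigma_x/|\sigma_x|$ under multiplication by $|\sigma_x|^{1/k}$ form a nondegenerate score field. Conclude as in Corollary \ref{cor:tensors}.
\end{proof}

\subsection{The reach of the Cram\'er--Rao method}

Fix a nondegenerate formal score. By \eqref{eq:info} and Theorem \ref{thm:main}, the distributions of $Y$-valued statistics in the models that realize it are uniformly dense among the $C^1$ solutions of \eqref{eq:info}. Consider an estimator with finitely many values and a bounded loss. It follows that a lower bound for its risk at a point, or for its maximal risk, holds in all models with the given score distributions only if it already follows from \eqref{eq:info}.

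In the other direction, the score distributions of an exponential family do not guarantee that the Cram\'er--Rao bound is attained. Let $M=\R^n$, let $\nu_x$ be the standard normal distribution, and let $Y$ be a point. We get an identifiable model with the same score distributions as the normal location family. By \eqref{eq:suff}, every integrable statistic has bounded expectation on $M$. So the parameter has no unbiased estimator at all.

\subsection{Comparison with earlier work}

The closest result is L\^e's theorem \cite{Le2005}, see also \cite[Theorem 4.10]{AJLS2017}. It prescribes two tensors and rests on the embedding theorems of Nash and Gromov. For smooth data on a compact manifold it gives a smooth model on a finite sample space, which our theorems do not. Example \ref{ex:triangle} shows that smoothness has to be given up once the fourth tensor is prescribed.

The role of the score distribution in the local comparison of experiments is due to Torgersen, see \cite{Torgersen1991}. For $\dim M=1$ one can look for a family with monotone likelihood ratio, which turns the realization problem into an ordinary differential equation. For a constant field on $\R^n$, the moment measure theorem of Cordero-Erausquin and Klartag \cite{CK2015} provides a log-concave location family with the given score distribution. We know of no earlier result for variable fields in dimension at least two.

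Several ideas in the proofs come from elsewhere. Fast oscillations and subsolutions belong to convex integration \cite{Nash1954,Gromov1986,MS2003}. Revealing a random vector through a martingale of reweightings is in the spirit of Eldan's stochastic localization \cite{Eldan2013}. The maximum in the definition of $\Phi$ is the workload of a queue, and the formula for $\PP(a^*=a)$ is a relative of Tak\'acs' ballot theorem \cite{Takacs1967}. Fractional regularity of convex integration solutions was obtained in \cite{RZZ2018} by balancing $L^1$ convergence against the growth of interfaces. The exponent $1/2$ also appears in the related study of sets on which a surface is tangent to a non-involutive distribution \cite{AMM2025}.

\subsection{Conclusion}

For finite dimensional parameter spaces we have shown the following.
\begin{enumerate}
\item In the class of $C^1$ models, a nondegenerate score field has no integrability condition to satisfy. In particular, all canonical tensors can be prescribed under the pointwise assumptions of Corollary \ref{cor:tensors}.
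\item For nondegenerate Lipschitz fields on compact manifolds, this remains true in class $C^{1,\alpha}$ for $\alpha<1/2$.
\item For $\alpha>1/2$ it fails in every dimension at least two.
\end{enumerate}
We have not decided the endpoint $\alpha=1/2$. Degenerate score fields are covered only when they are pull-backs of nondegenerate ones (Remark \ref{rem:singular}).

\end{document}
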